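\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\w}{\omega}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\bx}{{\blacksquare}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\sem}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\s}{\mathbf{s}}

\title{\textsc{Admissible Rules for Relative Truth and Awareness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In modal relativized Boolean algebras, and in the awareness models they represent, a formula is valid if it is true wherever it is defined. This paper asks whether one can decide which rules of inference preserve validity. For rules with parameters (primitive propositions that are held fixed), the problem is undecidable over every class of finite serial frames with arbitrarily long simple paths. This includes a single agent with partitional information, whose logic is decidable and locally finite, and for whom the classical problem is decidable. For rules without parameters, we classify the classes of serial frames defined by reflexivity, symmetry, transitivity and the Euclidean property. The problem is decidable exactly when there is one agent and her relation is required to be transitive or Euclidean. In the other cases, which include the logic of interactive unawareness, it is $\Pi^0_1$-complete.

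\bigskip
\noindent\emph{Key words: Relativized Boolean Algebras; Awareness Logics; Admissible Rules; Undecidability.}
\end{abstract}

\section{Introduction}

A rule of inference is \emph{admissible} if every instance with valid premises has a valid conclusion. These are the rules that can be added to a complete proof system without making it unsound. When truth is relative to a domain, and validity means truth wherever defined, even familiar rules need attention:
\begin{itemize}
\item Necessitation fails, since an agent does not know the validities of which she is unaware \cite{FH,P}.
\item Modus ponens survives, but it needs an argument, since the conclusion can be defined where the premises are not. With propositional quantifiers that argument is substantial \cite{HR13}.
\item New rules appear, since the validity of a formula can carry information about the vocabulary of its parts.
\end{itemize}

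\begin{ex}\label{ex:voc}
Write $K$ for knowledge and $A$ for awareness. Fix two primitive propositions, $p$ and $q$, and consider the rule
\[
\text{from } Ap\to Ax \text{ and } Aq\to Ax \text{ infer } Kx\lor K\neg x .
\]
Here any formula may replace $x$, while $p$ and $q$ are \emph{parameters} and stay fixed. If there is no unawareness, the premises are trivially valid and the rule is unsound. If there is, the first premise is valid only when $x$ mentions nothing but $p$, and the second only when it mentions nothing but $q$. So $x$ is equivalent to a constant, and the rule is admissible. \qed
\end{ex}

Piermont \cite{P} introduced modal \emph{relativized Boolean algebras} (RBAs) as an algebraic semantics for these logics. Their distinctive feature is that the domain of an event $X$ is itself named by a term, $1_X=X\lor\neg X$. An equation between events can therefore restrict the language in which a solution is written, as in Example \ref{ex:voc}. This paper shows that such restrictions suffice to encode arbitrary computations.

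Theorem \ref{thm:par} states that admissibility of rules with parameters is undecidable over \emph{every} class of finite serial frames that has arbitrarily long simple paths. Nothing else is assumed about the class, and one reduction works for all such classes. In particular, it applies to the awareness versions of S4 and of single-agent S5, although the classical problem is decidable for both \cite{Ryb,Jer}. For these logics the valid formulas are decidable, but no effective calculus generates exactly the sound rules. Corollary \ref{cor:dich} shows that the condition on paths is also necessary for frames of bounded degree and, with one agent, for Euclidean frames and for transitive frames of bounded width.

The next example shows the mechanism.

\begin{ex}\label{ex:op}
Two analysts share the vocabulary of a background statement $\rho$, which mentions neither $p$ nor $q$. The first may also mention $p$, and writes a report $x$. The second may also mention $q$, and writes a report $y$. These restrictions are expressed by the validity of $A(\rho\land p)\to Ax$ and $A(\rho\land q)\to Ay$. Now require also the validity of
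\[
K(p\lra q)\to(x\lra y).
\]
Fix a model of the background in which everything is defined. The event denoted by $x$ is a function of the event denoted by $p$, and likewise for $y$ and $q$. The last requirement forces the two functions to be the same. We have obtained an unknown \emph{operator}, which can be applied to two different arguments in one formula and so subjected to laws. \qed
\end{ex}

We will impose laws that make this operator the necessity of an acyclic relation. A path in that relation then serves as the tape of a Turing machine.

\subsection{Parameters}

It is natural to hold primitive propositions fixed in a logic of awareness, since they are what agents are aware of. Still, in most of the usual systems parameters can be eliminated, because facts about awareness can take their place. Theorem \ref{thm:free} treats all classes of serial frames defined by reflexivity, symmetry, transitivity and the Euclidean property. Admissibility without parameters is decidable for one agent whose relation is required to be transitive or Euclidean, and undecidable in every other case. The undecidable cases include the logic of all awareness models of \cite{P} and, for two or more agents, the logic of Heifetz, Meier and Schipper \cite{HMS06,HMS08}.

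\subsection{Earlier Work}

Rybakov \cite{Ryb} proved that admissibility, with or without parameters, is decidable in the main transitive modal logics. Je\v r\'abek \cite{Jer} gives a general treatment. Chagrov \cite{Cha} constructed a decidable modal logic with undecidable admissibility, and Wolter and Zakharyaschev \cite{WZ} found natural examples, which have a universal modality or nominals. Unification in the basic logic K has recently been shown undecidable; see the note of Pawlowski \cite{Paw}. None of these undecidability results is used here. Theorem \ref{thm:par} has a different source, since it holds over frames for which the classical problem is decidable. On the algebraic side, Bonzio, Vergottini and Zamperlin \cite{BVZ} prove representation theorems for related algebras that have an additional truth connective.

The idea that incomparable information leads to undecidability is well established. It appears in multiplayer games \cite{PR79}, in distributed synthesis \cite{PR90}, and in the study of Henkin quantifiers \cite{KM}, where the device of Example \ref{ex:op} for identifying two functions is standard. What is new here is that the equations of modal RBAs express such dependencies, and that the resulting constraints can be solved by formulas valid in all models.

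\section{Rules and Vocabularies}

\subsection{Preliminaries / Definitions}

Fix $n\geq1$ agents and a countable set $\P$ of propositional variables. Infinitely many are designated \emph{parameters} and infinitely many are \emph{ordinary}. Formulas are given by
\[
\phi::=p\mid 1\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi .
\]
We use the usual abbreviations, together with $\bot\equiv\neg1$ and $A_i\phi\equiv K_i(\phi\lor\neg\phi)$. The \emph{vocabulary} $\P(\phi)$ is the set of variables occurring in $\phi$.

A \emph{frame} is a tuple $(W,R_1,\dots,R_n)$ in which every $R_i$ is serial.\footnote{The frames of \cite{P} have one agent and also carry a preorder, which does not enter the truth conditions. We take it to be discrete. This does not change the logic of a class defined by conditions on accessibility alone.} A \emph{model} assigns to each variable two sets $V(p)\subseteq L(p)\subseteq W$, where it is true and where it is defined. A formula is \emph{defined} at $\w$ if all its variables are. For formulas defined at $\w$, the Boolean connectives are classical, and $K_i\phi$ is true iff $\phi$ is defined and true at every world of $R_i(\w)$. Thus $A_i\phi$ says that $\phi$ is defined throughout $R_i(\w)$. Truth and definedness are preserved when a model is pulled back along a bounded morphism.

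For a class $\Cl$ of frames, $\Lambda(\Cl)$ is the set of formulas that are true wherever they are defined, in every model on a frame in $\Cl$. This set is closed under substitution for all variables, including parameters.

A \emph{rule} $\Gamma/\delta$ consists of a finite set of premises and one conclusion. A \emph{counterexample} to it over $\Cl$ is a substitution $\sigma$ that fixes every parameter and satisfies $\sigma\Gamma\subseteq\Lambda(\Cl)$ and $\sigma\delta\notin\Lambda(\Cl)$. The rule is \emph{admissible over} $\Cl$ if it has no counterexample. For a rule in which no parameter occurs, this is admissibility in the usual sense.

A \emph{simple path} is a sequence of distinct worlds, each accessible from the previous one for some agent. A class of frames is \emph{standard} if it is defined by requiring of each $R_i$ some (possibly none) of the properties reflexive, symmetric, transitive and Euclidean.

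Given a nonempty set $I$ of agents, we write
\[
K\phi\equiv\bigwedge_{i\in I}K_i\phi,\qquad A\phi\equiv\bigwedge_{i\in I}A_i\phi,\qquad R=\bigcup_{i\in I}R_i .
\]
A world is \emph{aware} of a set of variables if they are defined there and at all its $R$-successors. The set $I$ is arbitrary until Section \ref{sec:par}.

\begin{lem}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item If $\Cl$ is standard, then $\Lambda(\Cl)$ is decidable and is the logic of the finite frames in $\Cl$.
\item Suppose some frame in $\Cl$ has distinct worlds with $\w R\w'$. Then $A\phi\to A\psi$ belongs to $\Lambda(\Cl)$ iff $\P(\psi)\subseteq\P(\phi)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take a new variable $d_p$ for each $p$, and put $d_\phi=\bigwedge_{p\in\P(\phi)}d_p$. Let $^*$ fix variables, commute with the Boolean connectives, and satisfy $(K_i\phi)^*=K_i(d_\phi\land\phi^*)$. Then $\phi$ is valid on a frame iff $d_\phi\to\phi^*$ is classically valid on it. The classical logic of a standard class is decidable and has the finite model property \cite{Che,KW}.

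(ii) The inclusion is clearly sufficient. If $p\in\P(\psi)\setminus\P(\phi)$, leave $p$ undefined at $\w'$ and define everything else. The implication fails at $\w$.
\end{proof}

\subsection{Free Algebras}

A frame determines the concrete modal RBA of \cite{P}, whose elements are the pairs $(V,L)$ with $V\subseteq L\subseteq W$. Let $\mathbf F(\Cl)$ be the free algebra on $\P$ in the variety generated by the concrete algebras of $\Cl$. It consists of the formulas, identified when they always denote the same pair, together with the absorbing bottom element $0$. A formula $\phi$ is valid iff $\phi=1_\phi$ in $\mathbf F(\Cl)$.

Given a rule $\Gamma/\delta$, let $\delta'$ be the conjunction of $\delta$ with $x\lor\neg x$ for each of the rule's ordinary variables. An instance of $\delta'$ is valid iff the same instance of $\delta$ is, and $\delta'=1_{\delta'}$ holds whenever a variable takes the value $0$. So the rule is admissible iff $\mathbf F(\Cl)$ satisfies
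\[
\bigwedge_{\gamma\in\Gamma}\gamma=1_\gamma\ \Longrightarrow\ \delta'=1_{\delta'},
\]
with the parameters naming free generators. Our undecidability results therefore apply to the quasi-equational theories of free modal RBAs.

\section{Encoding a Computation}\label{sec:enc}

\subsection{The Premises}

Fix a deterministic Turing machine started on a blank one-sided tape. After an effective modification, we may assume that it visits infinitely many cells unless it halts. Write a configuration as a word over a finite alphabet $\Sigma$, with one letter for each cell visited so far and the state recorded in the scanned cell. Let $T\subseteq\Sigma^*\times\Sigma^*$ be the one-step relation, together with the pair that takes the empty word $\varepsilon$ to the initial configuration. Let $\Reach$ be the set of words reachable from $\varepsilon$, including $\varepsilon$. Then
\begin{equation}\label{eq:T}
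(u,v)\in T\text{ implies }|v|\leq|u|+1,\qquad\text{and}\qquad \Reach\text{ is finite iff the machine halts.}
\end{equation}

Take a new letter $\#$. Write $u\otimes v$ for the word of pairs obtained by padding the shorter of $u,v$ with $\#$. Since a machine step is local, we can construct a finite deterministic automaton, reading pairs other than $(\#,\#)$, with two distinguished states. From $t_T$ it accepts exactly the words $u\otimes v$ with $(u,v)\in T$. From $t_=$ it accepts exactly the words $u\otimes u$.

The set $P$ of parameters consists of $p,q,r,o$ and two tuples $a,b$. Each tuple codes a letter, through a surjection from its truth assignments onto $\Sigma\cup\{\#\}$. Let $[a=\alpha]$ be a Boolean formula, containing all variables of $a$, which says that the letter is $\alpha$. Define $[b=\beta]$ likewise.

The ordinary variables of the premises will be called \emph{unknowns}. Each unknown $\xi$ has a set $P_\xi\subseteq P$ of parameters on which it is meant to depend:
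\[
\begin{array}{c|c|c|c|c|c|c}
\xi&\rho,\ c,\ e&s&g&x,\ h&y&z_t\ \ (t\text{ a state})\\\hline
P_\xi&\text{none}&r&p&o,a&o,b&o,a,b
\end{array}
\]
There is one further unknown $s_\phi$ for each $\phi$ in
\[
\Phi=\{1,\ \bot,\ p,\ q,\ p\land q,\ g,\ \neg o,\ o\to h\}\cup\{o\to z_t\mid t\text{ a state}\}.
\]
It depends on the parameters in $\phi$ and on $P_\xi$ for any unknown $\xi$ in $\phi$. In particular, it does not depend on $r$. When $\xi$ is $h$ or $z_t$, put $\nx\xi\equiv s_{o\to\xi}\land\neg s_{\neg o}$.

The set $\Gamma_0$ consists of the following formulas.
\begin{enumerate}[label=\textsc{r\arabic*}.,ref=\textsc{r\arabic*},leftmargin=2cm]
\item\label{r1} $\rho\to c$, and $K\big(c\to(r\lra\phi)\big)\to(s_\phi\lra s)$ for each $\phi\in\Phi$.
\item\label{r2} $e\to\big(s_1\land\neg s_\bot\land(s_{p\land q}\lra (s_p\land s_q))\big)$.
\item\label{r3} $g\lra\big(p\lra(e\to s_g)\big)$.
\item\label{r4} $([a=\alpha]\land[b=\beta]\land\nx z_{t'})\to z_t$ for each transition from $t$ to $t'$ on $(\alpha,\beta)$, and\\ $([a=\#]\land[b=\#])\to z_t$ for each accepting state $t$.
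\item\label{r5} $(x\land z_{t_T})\to y$ and $(y\land z_{t_=})\to x$.
\item\label{r6} $(\rho\land[a=\#])\to x$, \ $x\to h$, \ and \ $h\to\big(e\land([a=\#]\lor\nx h)\big)$.
\end{enumerate}

Informally, \eqref{r1} makes $s$ an operator and $s_\phi$ its value at $\phi$. By \eqref{r2} and \eqref{r3}, this operator comes from a relation whose paths must leave the region $e$. The parameter $o$ selects a path starting in $\rho$, and $a,b$ write two words along it. By \eqref{r4} and \eqref{r5}, the words accepted by $x$ are closed under $T$. By \eqref{r6}, they include $\varepsilon$ and never fill the path.

\subsection{From Solutions to Halting}

The next lemma allows substitutions that move parameters, since we need this in Section \ref{sec:free}.

\begin{lem}\label{lem:halt}
Let $\sigma$ be a substitution and $U$ a finite set of worlds of a frame. Suppose that for every $\eta:P\to\mathcal P(U)$ there is a model $M_\eta$ on this frame in which $\sigma\Gamma_0$ is valid, and that:
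\begin{enumerate}[label=(\alph*)]
\item The images under $\sigma$ of the unknowns and of the members of $P$ are defined on $U\cup R(U)$. Every world of $R(U)$ at which $\sigma c$ is true belongs to $U$.
\item For each $\pi\in P$, the formula $\sigma\pi$ is true at $\w\in U$ iff $\w\in\eta(\pi)$.
\item For each unknown $\xi$, the truth values of $\sigma\xi$ on $U$ depend only on the restriction of $\eta$ to $P_\xi$.
\item $\sigma\rho$ is true at some world of $U$.
\end{enumerate}
Then the machine halts.
\end{lem}

\begin{proof}
We suppress $\sigma$, and write $\|\phi\|$ for the set of worlds of $U$ at which $\phi$ is true in $M_\eta$. By (a), all premises are true on $U$. The set $\|e\|$ does not depend on $\eta$. Call its worlds \emph{live} and the other worlds of $U$ \emph{dead}.

\emph{The operator.} For $\w\in U$, let $\mathcal N(\w)$ be the family of sets $Y\subseteq U$ such that $s$ is true at $\w$ when $\eta(r)=Y$. This is well defined by (c). For every $\eta$ and every $\phi\in\Phi$,
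\begin{equation}\label{eq:N}
\w\in\|s_\phi\|\quad\text{iff}\quad\|\phi\|\in\mathcal N(\w).
\end{equation}
Indeed, change $\eta(r)$ to $\|\phi\|$. This changes neither $\|\phi\|$ nor $\|s_\phi\|$. By (a) and (b), it makes $K(c\to(r\lra\phi))$ true on $U$, so \eqref{r1} gives \eqref{eq:N}.

Since $\eta(p)$ and $\eta(q)$ are arbitrary, \eqref{r2} now says that $\mathcal N(\w)$ is a proper filter for each live $\w$. As $U$ is finite, this filter consists of the supersets of a nonempty set $S(\w)$. For dead $\w$, put $S(\w)=\emptyset$.

\emph{The path.} Define $\Theta:\mathcal P(U)\to\mathcal P(U)$ by
\[
\Theta(Y)=\{\w\in U\mid \w\in Y\text{ iff }S(\w)\subseteq Y\}.
\]
The premise \eqref{r3} is propositionally equivalent to $p\lra(g\lra(e\to s_g))$, so $\eta(p)=\Theta(\|g\|)$. Hence $\Theta$ is surjective, and therefore injective. Let $Y_0$ be the set of worlds from which there is no infinite $S$-path. Then $\Theta(Y_0)=U=\Theta(U)$, so $Y_0=U$. Thus $S$ has no cycles, and every maximal $S$-path ends at a dead world.

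Choose $\w_0\in\|\rho\|$ and a shortest $S$-path $\w_0,\dots,\w_D$ to a dead world. If $\w_l\in S(\w_j)$ then $l=j+1$: a smaller $l$ would give a cycle and a larger one a shorter path. Fix $\eta(o)=\{\w_0,\dots,\w_D\}$. By \eqref{eq:N}, for $j<D$,
\begin{equation}\label{eq:next}
\nx\xi\text{ is true at }\w_j\quad\text{iff}\quad\xi\text{ is true at }\w_{j+1}.
\end{equation}

\emph{The computation.} For $|u|\leq D$, to \emph{write $u$ on $a$} is to make $a$ code the letters of $u$ at $\w_0,\dots,\w_{|u|-1}$ and $\#$ at every other world of $U$, using a fixed code for each letter. Let $X_a$ be the set of words $u$ with $|u|\leq D$ such that $x$ is true at $\w_0$ when $u$ is written on $a$. Define $X_b$ from $y$ and $b$ in the same way. Both sets are well defined by (c).

By \eqref{r6}, $\varepsilon\in X_a$. If $u\in X_a$, then \eqref{r6} and \eqref{eq:next} make $h$ true at $\w_0,\dots,\w_{|u|}$ in turn. So $\w_{|u|}$ is live, and $|u|<D$.

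Now let $u\in X_a$ and $(u,v)\in T$. By \eqref{eq:T}, $|v|\leq D$. Write $u$ on $a$ and $v$ on $b$, and follow the accepting run on $u\otimes v$ backwards. By \eqref{r4} and \eqref{eq:next}, $z_{t_T}$ is true at $\w_0$, so $v\in X_b$ by \eqref{r5}. Next write $v$ on both tuples. Then $z_{t_=}$ is true at $\w_0$, so $v\in X_a$. It follows that $\Reach$ is contained in the finite set $X_a$.
\end{proof}

\subsection{From Halting to Solutions}

For the converse, the premises must hold in all models, however they branch and wherever their variables are undefined.

\begin{lem}\label{lem:sol}
Suppose every word in $\Reach$ has length less than $N$. Let $Q$ be a finite set of ordinary variables. Let $\nu_0,\dots,\nu_N$ be formulas with vocabulary exactly $Q$, no two of which can be true at the same world. Then there is a substitution $\sigma$, fixing the parameters, such that:
\begin{enumerate}[label=(\roman*)]
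\item $\sigma\Gamma_0$ is valid in all models.
\item $\P(\sigma\xi)=Q\cup P_\xi$ for every unknown $\xi$, and $\sigma c=\bigvee_j\nu_j$.
\item If $Q$ is defined everywhere, $\w_0R\w_1R\cdots R\w_N$, and each $\nu_j$ is true exactly at $\w_j$, then $\sigma\rho$ is true at $\w_0$.
\end{enumerate}
\end{lem}

\begin{proof}
A world has \emph{level} $j$ if $\nu_j$ is true there. A \emph{step} is an $R$-edge from a world of level $j$ to one of level $j+1$. For any formula $\psi$, put
\[
\bx\psi\equiv\bigvee_{j<N}\big(\nu_j\land K(\nu_{j+1}\to\psi)\big),\qquad
\nx\psi\equiv\bx(o\to\psi)\land\neg\bx\neg o .
\]
Thus $\bx\psi$ is true at $\w$ iff $\w$ has a level below $N$, is aware of $Q\cup\P(\psi)$, and every step from $\w$ leads to a $\psi$-world. Likewise, $\nx\psi$ is true at $\w$ iff $\w$ is aware of $Q\cup\{o\}\cup\P(\psi)$, some step leads to an $o$-world, and every such step leads to a $\psi$-world.

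Let $\lambda_N=\nu_N$ and $\lambda_j=\nu_j\land\bx\lambda_{j+1}\land\neg\bx\bot$ for $j<N$. Set
\[
\sigma\rho=\lambda_0,\qquad\sigma c=\bigvee_{j\leq N}\nu_j,\qquad\sigma e=\bigvee_{j<N}\lambda_j,\qquad\sigma s=\bx r .
\]

Next we solve three recursions. Let $d$ be $a$, $b$ or $(a,b)$; in the last case a letter is a pair. For a set $F$ of words, let $\alpha^{-1}F=\{u\mid\alpha u\in F\}$, and let $[\alpha\in F]$ be $1$ or $\bot$ according as the one-letter word $\alpha$ is in $F$ or not. We claim that there are formulas $\sigma g$, $\sigma h$ and $\sem F_d$ for which the following are valid:
\begin{align}
\sigma g&\lra\big(p\lra(\sigma e\to\bx\sigma g)\big),\label{eq:g}\\
\sigma h&\lra\big(\sigma e\land([a=\#]\lor\nx\sigma h)\big),\label{eq:h}\\
\sem F_d&\lra\bigvee_\alpha\Big([d=\alpha]\land\big([\alpha\in F]\lor\nx\sem{\alpha^{-1}F}_d\big)\Big).\label{eq:F}
\end{align}
Start from arbitrary formulas whose vocabularies are $Q\cup\{p\}$, $Q\cup\{o\}\cup a$ and $Q\cup\{o\}\cup d$, respectively, and iterate the right-hand sides, simultaneously for all $F$. The vocabularies do not change. At a world that has no level below $N$, the formulas $\bx\psi$ are never true, so the iterates agree from the first on. By downward induction, at level $j$ they agree from the $(N-j+1)$st on. The $(N+1)$st iterates are therefore as claimed.

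A \emph{track} from $\w$ is a maximal sequence of steps $\w=\w_0,\dots,\w_l$ with $o$ true at $\w_1,\dots,\w_l$. Where it is defined, $\sem F_d$ has the following meaning:
\begin{quote}
$(*)$\quad Every track has an initial segment $\w_0,\dots,\w_m$ along which $d$ spells a word of $F$, and such that $\w_0,\dots,\w_{m-1}$ are aware of $Q\cup\{o\}\cup d$.
\end{quote}
This follows from \eqref{eq:F} by the same induction. If the letter $\alpha$ at $\w$ is in $F$, both conditions hold. Otherwise both require that $\w$ be aware of these variables, that some step lead to an $o$-world, and that the condition for $\alpha^{-1}F$ hold after every such step.

Let $F_t$ consist of the words accepted from state $t$, each followed by $(\#,\#)$. Complete the definition of $\sigma$ by
\[
\sigma z_t=\sem{F_t}_{(a,b)},\quad
\sigma x=\lambda_0\land\sem{\Reach\,\#}_a,\quad
\sigma y=\lambda_0\land\sem{\Reach\,\#}_b,\quad
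\sigma s_\phi=\bx\sigma\phi .
\]
The two uses of $\nx$ now agree: $\sigma(\nx\xi)=\nx\sigma\xi$. Claims (ii) and (iii) are immediate. We check (i).

\eqref{r1}: Clearly $\lambda_0$ implies $\sigma c$. If $K(\sigma c\to(r\lra\sigma\phi))$ is true at $\w$, then $\w$ is aware of $Q$, $r$ and $\P(\sigma\phi)$, and $r$ and $\sigma\phi$ agree after every step. So $\bx r$ and $\bx\sigma\phi$ agree at $\w$.

\eqref{r2}: Each $\lambda_j$ with $j<N$ implies $\bx1\land\neg\bx\bot$, and $\bx$ distributes over conjunction.

\eqref{r3} is \eqref{eq:g}. \eqref{r4} follows from \eqref{eq:F}, since $(\alpha,\beta)^{-1}F_t=F_{t'}$ for each transition and $(\#,\#)\in F_t$ for accepting $t$.

\eqref{r5}: Suppose $\sigma x$ and $\sigma z_{t_T}$ are true at $\w$, and take any track. By $(*)$, it has an initial segment spelling $(u\otimes v)(\#,\#)$ with $(u,v)\in T$, and the worlds before the last in this segment are aware of $Q,o,a,b$. Along the track, $a$ begins with $u\#$, and it also begins with a word of $\Reach\,\#$. Hence $u\in\Reach$, and so $v\in\Reach$. Within the same segment $b$ begins with $v\#$. As the track was arbitrary, $(*)$ shows that $\sigma y$ is true at $\w$. The other implication is proved in the same way.

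\eqref{r6}: The first formula holds because $\varepsilon\in\Reach$, and the third by \eqref{eq:h}. For the second, we show by downward induction on $j$ that $\lambda_j\land\sem F_a$ implies $\sigma h$ whenever all words of $F$ end in $\#$ and have length at most $N-j$. Suppose the conjunction is true at $\w$. By $(*)$, $F$ is nonempty, so $j<N$ and $\sigma e$ is true at $\w$. If the letter $\alpha$ at $\w$ is $\#$, we are done. Otherwise $\nx\sem{\alpha^{-1}F}_a$ is true at $\w$. Every step leads to a $\lambda_{j+1}$-world, and $\sigma h$ has the same vocabulary as $\sem{\alpha^{-1}F}_a$, so the inductive hypothesis gives $\nx\sigma h$, and hence $\sigma h$. Now take $j=0$ and $F=\Reach\,\#$.
\end{proof}

\section{Rules with Parameters}\label{sec:par}

It remains to make a rule enforce the dependencies $P_\xi$. For this we use the \emph{vocabulary premises}
\[
\Gamma_1=\Big\{A\Big(\rho\land\bigwedge P_\xi\Big)\to A\xi\ \Big|\ \xi\text{ an unknown}\Big\}.
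\]

\begin{thm}\label{thm:par}
Fix the number of agents. From any Turing machine one can compute a rule with parameters that has the following property. Over every class of finite frames with arbitrarily long simple paths, the rule is admissible iff the machine does not halt. Hence admissibility with parameters is $\Pi^0_1$-hard over every such class.
\end{thm}

\begin{proof}
Let $\Cl$ be such a class and let $I$ be the set of all agents. The rule has premises $\Gamma_0\cup\Gamma_1\cup\{c\to A\rho\}$ and conclusion
\[
\delta=(\rho\land A\rho)\to\bigvee_{\pi\in P}A\pi .
\]

Suppose the machine halts, and choose $N$ as in Lemma \ref{lem:sol}. Take new ordinary variables $Q=\{\ell_0,\dots,\ell_N\}$, and put
\begin{equation}\label{eq:names}
\kappa=\bigvee_{j\leq N}\ell_j,\qquad\mu_j=\ell_j\land\bigwedge_{l\neq j}\neg\ell_l .
\end{equation}
Apply the lemma with $\nu_j=\mu_j\land A\kappa$. By its parts (i) and (ii), $\sigma$ makes all premises valid. Take a frame in $\Cl$ with a simple path $\w_0,\dots,\w_N$. Define $Q$ everywhere, make $\ell_j$ true exactly at $\w_j$, and define the parameters only at $\w_0$. By part (iii), $\sigma\delta$ is false at $\w_0$.

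Conversely, let $\sigma$ be a counterexample. Take a model $M$ on a frame in $\Cl$ and a world $\w_*$ at which $\sigma\delta$ is false, and put $Q=\P(\sigma\rho)$. The world $\w_*$ is aware of $Q$ and of no member of $P$, so $Q\cap P=\emptyset$. By $\Gamma_1$ and Lemma \ref{lem:basic}(ii),
\[
\P(\sigma\xi)\subseteq Q\cup P_\xi\quad\text{for every unknown }\xi .
\]
Let $U$ be the set of worlds at which $Q$ is defined and $\sigma c$ is true. Obtain $M_\eta$ from $M$ by defining each $\pi\in P$ everywhere and making it true exactly on $\eta(\pi)$. Conditions (b) and (c) of Lemma \ref{lem:halt} hold by construction. Condition (a) follows from the premise $c\to A\rho$. The premise $\rho\to c$ gives $\w_*\in U$, and hence (d). So the machine halts.
\end{proof}

\begin{cor}\label{cor:std}
Over every standard class, admissibility with parameters is $\Pi^0_1$-complete. In particular, the admissible rules with parameters are not recursively enumerable.
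\end{cor}

\begin{proof}
By Lemma \ref{lem:basic}(i), we may restrict the class to its finite frames. These include frames of every size in which all relations are universal, so Theorem \ref{thm:par} applies. Since the logic is decidable, counterexamples can be enumerated.
\end{proof}

For one agent with a partition, the truth of a formula at a world depends only on the valuation there, the variables of which the agent is aware, and the valuations of these variables that occur in her cell. So over each finite vocabulary there are only finitely many formulas up to equivalence, and counterexamples over that vocabulary can be searched exhaustively. Corollary \ref{cor:std} shows that no computable function of the rule bounds the size of the vocabulary that is needed.

For several familiar kinds of frames, the hypothesis of Theorem \ref{thm:par} is exact. The \emph{width} of a transitive frame is the largest size of an antichain in a point-generated subframe.

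\begin{cor}\label{cor:dich}
Let $\Cl$ be a class of finite frames satisfying one of the following:
\begin{enumerate}[label=(\roman*)]
\item there is a uniform bound on the number of successors of a world;
\item there is one agent and the frames are Euclidean;
\item there is one agent and the frames are transitive, of uniformly bounded width.
\end{enumerate}
Then admissibility with parameters is decidable over $\Cl$ iff the simple paths in $\Cl$ have bounded length.
\end{cor}

\begin{proof}
Necessity is Theorem \ref{thm:par}. In each of the three cases, a bound on simple paths gives a bound $m$ on the size of point-generated subframes. So $\Lambda(\Cl)$ is the logic of finitely many frames with at most $m$ worlds. Take a counterexample and a model on one of these frames that refutes its conclusion. In this model, the variables other than the parameters of the rule take at most $3^m$ values $(V,L)$. Replacing those that have the same value by a single new ordinary variable gives another counterexample. Over a fixed finite set of variables, formulas define finitely many functions on the concrete algebras of these frames, and these functions can be computed. So the search for a counterexample is finite.
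\end{proof}

\section{Rules without Parameters}\label{sec:free}

\begin{thm}\label{thm:free}
Let $\Cl$ be a standard class. If there is one agent and her relation is required to be transitive or Euclidean, then admissibility without parameters is decidable over $\Cl$. Otherwise it is $\Pi^0_1$-complete.
\end{thm}

With one agent and no condition beyond seriality, $\Lambda(\Cl)$ is the logic of the awareness models of \cite{P}. When all relations are equivalences, it is the logic of unawareness structures (see Appendix \ref{app:hms}). The upper bound in Theorem \ref{thm:free} follows as in Corollary \ref{cor:std}, and the rest is Propositions \ref{prop:und} and \ref{prop:dec}. In this section $I=\{1\}$.

\subsection{Awareness in Place of Parameters}

Suppose the formula substituted for $\pi$ contains a variable that is private to it. Then we can control where an agent is aware of that formula, whatever it says, and formulas that lack the private variable cannot detect what we have done. So awareness of $\pi$ behaves like a parameter.

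\begin{prop}\label{prop:und}
Let $\Cl$ be standard. Suppose that $n\geq2$, or that $n=1$ and the relation is required to be neither transitive nor Euclidean. Then admissibility without parameters is $\Pi^0_1$-hard over $\Cl$.
\end{prop}

\begin{proof}
Put
\[
\begin{array}{lll}
B\phi\equiv A_2\phi,&\quad G(\rho,c)\equiv A\rho\land B\rho,&\quad\text{if }n\geq2;\\[2pt]
B\phi\equiv KA\phi,&\quad G(\rho,c)\equiv A\rho\land B\rho\land\neg Kc,&\quad\text{if }n=1.
\end{array}
\]
Regard the members of $P$ as ordinary variables, and let $\tau$ be the substitution $\pi\mapsto B\pi$ for $\pi\in P$. The rule has premises $\tau\Gamma_0\cup\Gamma_1\cup\{c\to G(\rho,c)\}$ and conclusion
\[
\delta=\Big(\rho\land A\big(\rho\land\textstyle\bigwedge P\big)\Big)\to\displaystyle\bigvee_{\pi\in P}K\chi_\pi,
\qquad\text{where}\quad
\chi_\pi=B\Big(\rho\land\bigwedge(P\setminus\{\pi\})\Big)\to B\pi .
\]

\emph{Suppose the machine halts.} Choose $N\geq|P|$ as in Lemma \ref{lem:sol}, and apply that lemma with $\nu_j=\mu_j\land G(\kappa,\kappa)$, in the notation of \eqref{eq:names}. Let $\sigma'$ send each unknown $\xi$ to $\tau\sigma\xi$ and fix $P$. Then $\sigma'\tau\Gamma_0=\tau\sigma\Gamma_0$ is valid. So is $\sigma'\Gamma_1$, since $\tau$ preserves vocabularies. The last premise becomes valid because $\sigma\rho$, $\sigma c$ and $\kappa$ have the same vocabulary and $\sigma c$ implies $\kappa\land G(\kappa,\kappa)$.

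To refute $\sigma'\delta$, take worlds $\w_0,\dots,\w_N$, all $R_1$-related to each other. If $n\geq2$, add worlds $\w_j''$, let the cells of agent 2 be $\{\w_j,\w_j''\}$, and let all remaining cells be singletons. If $n=1$, attach a path $\w_j,\w_j',\w_j''$ to each $\w_j$ and take the reflexive symmetric closure. In both cases the frame is in $\Cl$. Define $Q$ everywhere, with $\ell_j$ true exactly at $\w_j$. List $P$ as $\pi_1,\pi_2,\dots$, and let $\pi_j$ be undefined exactly at $\w_j''$. Then $\nu_j$ is true exactly at $\w_j$, so the antecedent of $\sigma'\delta$ is true at $\w_0$. But $\sigma'\chi_{\pi_j}$ is false at $\w_j$. Hence $\sigma'$ is a counterexample.

\emph{Suppose $\sigma$ is a counterexample.} Put $Q=\P(\sigma\rho)$. Each $\sigma\pi$, for $\pi\in P$, contains a variable $\pi^\circ$ that occurs neither in $Q$ nor in the image of another member of $P$. For otherwise $\sigma\chi_\pi$ would be valid, and so would $\sigma\delta$. By $\Gamma_1$ and Lemma \ref{lem:basic}(ii), $\P(\sigma c)\subseteq Q$, and
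\begin{equation}\label{eq:priv}
\pi^\circ\text{ occurs in }\sigma\xi\text{ only if }\pi\in P_\xi .
\end{equation}
By Lemma \ref{lem:basic}(i), $\sigma\rho$ is true somewhere in a finite model $M$ on a frame in $\Cl$, with set of worlds $W$. We may take all variables outside $Q$ to be defined everywhere. If $n\geq2$, we may also assume that every world has an $R_2$-successor other than itself: replace $W$ by $W\times\{0,1\}$ and let the relations and the valuation ignore the second coordinate. Let $U$ be the set of worlds at which $Q$ is defined and $\sigma c$ is true. By the premises, $\sigma G(\rho,c)$ is true on $U$, and $U$ contains a $\sigma\rho$-world.

We next place $W$ inside a larger frame in $\Cl$, which maps to the frame of $M$ by a bounded morphism that is the identity on $W$. In it we select a world $\w''\notin W$ for each $\w\in U$.

If $n\geq2$, identify $W$ with $\mathbb Z_m$. On $\mathbb Z_m\times\mathbb Z_m$ put
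\[
\begin{array}{ll}
(\w,k)\,R_1\,(\upsilon,l)&\text{iff }\ \w R_1\upsilon\text{ and }k=l,\\[2pt]
(\w,k)\,R_i\,(\upsilon,l)&\text{iff }\ \w R_i\upsilon\text{ and }\w+k=\upsilon+l\qquad(i\neq1).
\end{array}
\]
Each relation is a disjoint union of copies of the old one, so the frame is in $\Cl$. The first projection is a bounded morphism. Identify $\w$ with $(\w,0)$; then $W$ is closed under $R_1$. For $\w\in U$, choose $\upsilon\neq\w$ with $\w R_2\upsilon$ in $M$, and let $\w''=(\upsilon,\w-\upsilon)$. This world is an $R_2$-successor of $\w$ and of no other world of $W$.

If $n=1$, then by $G$ each $\w\in U$ has a successor $\upsilon$ at which $\sigma c$ is false. For each $\w\in U$, add two new disjoint copies of the frame. Let $\w'$ be the copy of $\upsilon$ in the first, and $\w''$ the copy of some successor of $\upsilon$ in the second. Add edges from $\w$ to $\w'$ and from $\w'$ to $\w''$, and their converses if symmetry is required. The frame is in $\Cl$, and sending copies to originals is a bounded morphism. The world $\w''$ is not a successor of any world of $W$, and $\w$ is the only world of $W$ from which it is reached in two moves.

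In both cases, pull the valuation of $M$ back to the new frame. Obtain $M_\eta$ by making $\pi^\circ$ undefined at $\w''$ for every $\pi\in P$ and every $\w\in U\setminus\eta(\pi)$. Formulas over $Q$ keep their truth values. We verify the conditions of Lemma \ref{lem:halt} for the substitution $\sigma\tau$. All the relevant variables are defined on $U\cup R(U)$, because $A\sigma\rho$ is true on $U$ and no $\w''$ lies in this set. The only $R$-successors of $U$ outside $W$ are the worlds $\w'$, where $\sigma c$ is false. This gives (a). Since $B\sigma\rho$ is true on $U$, the formula $B\sigma\pi$ is true at $\w\in U$ iff $\pi^\circ$ is defined at $\w''$. This gives (b). Condition (c) follows from \eqref{eq:priv}, and (d) was noted above. So the machine halts.
\end{proof}

\subsection{One Introspective Agent}

A single introspective agent has the same awareness at all the worlds she considers possible, so her awareness cannot carry the information used above. We reduce this case to classical modal logic.

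\begin{prop}\label{prop:dec}
Let $n=1$, and let $\Cl$ be a standard class whose relation is required to be transitive or Euclidean. Then admissibility without parameters is decidable over $\Cl$.
\end{prop}

\begin{proof}
The classical logic $\mathbf L$ of $\Cl$ is KD4, S4, KD5, KD45 or S5. Admissibility in $\mathbf L$ is decidable: see \cite{Ryb,Jer} for the first two and Lemma \ref{lem:euc} for the others.

\emph{Profiles.} A \emph{profile} over a finite set $Z$ of variables is a pair $\s=(S,S')$ with $S'\subseteq S\subseteq Z$, where we require $S'=S$ unless $\mathbf L$ is KD5. Put $\s^+=(S',S')$. A world at which $Z$ is defined has the profile given by $S=\{p\in Z\mid Ap\text{ is true}\}$ and $S'=\{p\in Z\mid KAp\text{ is true}\}$. Every successor of such a world has profile $\s^+$ over $S$, and $S'$ is defined at all worlds reachable from it. For transitive frames this is immediate. For Euclidean frames it holds because $R(\upsilon)=R^2(\upsilon)=R^2(\w)$ whenever $\w R\upsilon$.

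Every profile can be realized above any pointed classical model $(M,\w)$ on a frame in $\Cl$, in the sense that filling in the undefined values suitably gives a bisimilar pointed model. To see this, choose $\upsilon\in R(\w)$. In the transitive case, pull $M$ back to $W\times\{0,1\}$, make $Z\setminus S$ undefined at $(\upsilon,1)$, and use the world $(\w,0)$. For KD5, pull $M$ back to $W\times\{0,1,2\}$ and use a new root that has the valuation of $\w$ and sees $R(\w)\times\{0,1\}$. Make $Z\setminus S$ undefined at $(\upsilon,1)$ and $Z\setminus S'$ undefined at $(\upsilon,2)$.

For $\phi$ over $Z$, define $\phi^\s$ to fix variables, commute with the Boolean connectives, and satisfy
\[
(K\phi)^\s=K(\phi^{\s^+})\ \text{ if }\P(\phi)\subseteq S,\qquad (K\phi)^\s=\bot\ \text{ otherwise.}
\]
It depends only on the restriction of $\s$ to $\P(\phi)$. By induction, $\phi$ is true at a world with profile $\s$ iff $\phi^\s$ is classically true there, however the undefined values are filled in. Hence
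\begin{equation}\label{eq:prof}
\phi\in\Lambda(\Cl)\quad\text{iff}\quad\phi^\s\in\mathbf L\text{ for every profile }\s .
\end{equation}

\emph{The reduction.} Let $\Gamma/\delta$ be a rule in $x_1,\dots,x_m$. By seriality, a formula with empty vocabulary is equivalent to $1$ or $\bot$. We can try all ways of replacing some of the $x_j$ by constants. So it suffices to decide whether there is a counterexample in which every $\sigma x_j$ has nonempty vocabulary.

A \emph{pattern} is a set $E$ of at most $3\cdot2^m$ variables with nonempty subsets $E_1,\dots,E_m$. Introduce a variable $x_{j,\s}$ for each $j$ and each profile $\s$ over $E_j$. For a profile $\s$ over $E$, let $\phi\mapsto\phi^{[\s]}$ send $x_j$ to $x_{j,\s|E_j}$, commute with the Boolean connectives, and satisfy
\[
(K\phi)^{[\s]}=K(\phi^{[\s^+]})\ \text{ if }E_j\subseteq S\text{ for every }x_j\text{ in }\phi,\qquad(K\phi)^{[\s]}=\bot\ \text{ otherwise.}
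\]
We claim that a counterexample of the required kind exists iff, for some pattern and some profile $\s_*$ over $E$, the classical rule
\begin{equation}\label{eq:cl}
\{\gamma^{[\s]}\mid\gamma\in\Gamma,\ \s\text{ a profile over }E\}\ \big/\ \delta^{[\s_*]}
\end{equation}
is not admissible in $\mathbf L$. Up to renaming there are finitely many such rules, so the claim proves the proposition.

Let $\sigma$ be a counterexample, and put $Z_j=\P(\sigma x_j)$ and $Z=\bigcup_jZ_j$. By \eqref{eq:prof}, there is a profile $\s_*=(S_*,S_*')$ over $Z$ with $(\sigma\delta)^{\s_*}\notin\mathbf L$. Partition $Z$ according to membership in $Z_1,\dots,Z_m,S_*,S_*'$. Let $E$ have one variable for each block, and let $E_j$ correspond to the blocks inside $Z_j$. Profiles over $E$ can be read as profiles over $Z$, and $\s_*$ is one of them. The substitution $x_{j,\s}\mapsto(\sigma x_j)^\s$ sends $\phi^{[\s]}$ to $(\sigma\phi)^\s$. By \eqref{eq:prof}, it is a counterexample to \eqref{eq:cl}.

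Conversely, let $\theta$ be a classical counterexample to \eqref{eq:cl}, using a nonempty finite set $Q$ of variables disjoint from $E$. Let $\theta_1$ be $\theta$ followed by the substitution of $1$ for all of $Q$, and put $\kappa=\bigwedge Q$. The \emph{effective profile} of a world consists of the $t\in E$ for which $A(t\land\kappa)$ is true there, and those for which $KA(t\land\kappa)$ is true. Let $\epsilon_{j,\s}$ be the conjunction saying that the effective profile, restricted to $E_j$, is $\s$. Put
\[
\sigma x_j=\bigvee_\s\Big(\epsilon_{j,\s}\land\big((KA\kappa\land\theta x_{j,\s})\lor(\neg KA\kappa\land\theta_1x_{j,\s})\big)\Big).
\]
Its vocabulary is $E_j\cup Q$.

Let $\sigma\phi$ be defined at a world $\w$ with effective profile $\s$. Then $\sigma\phi$ has the classical truth value of $\theta(\phi^{[\s]})$ if $KA\kappa$ is true at $\w$, and that of $\theta_1(\phi^{[\s]})$ otherwise. For variables, this holds because $KA\kappa$ makes $Q$ defined at all reachable worlds. The Boolean steps and formulas without variables are immediate. In the remaining step, for $K\phi$, the world $\w$ is aware of $\P(\sigma\phi)$ iff $E_j\subseteq S$ for every $x_j$ in $\phi$; here we use $E_j\neq\emptyset$. In that case every successor has effective profile $\s^+$ on these sets $E_j$ and agrees with $\w$ about $KA\kappa$, so the inductive hypothesis applies.

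Both $\theta(\gamma^{[\s]})$ and its instance $\theta_1(\gamma^{[\s]})$ are in $\mathbf L$. Hence $\sigma\Gamma\subseteq\Lambda(\Cl)$. Finally, realize the profile $(S_*\cup Q,S_*'\cup Q)$ above a classical countermodel to $\theta(\delta^{[\s_*]})$. This refutes $\sigma\delta$.
\end{proof}

\section{Side Conditions}

In classical modal logic, a requirement such as ``$p$ does not occur in $x$'' has to be attached to a rule from outside. Restrictions of this kind are familiar from the combination of unification algorithms \cite{BS} and from rules with fresh variables \cite{BCGL}. In those settings the permitted vocabularies are nested. Our construction shows what happens when they need not be.

\begin{prop}
Let $\mathbf L$ be the classical modal logic of a class of finite serial frames with arbitrarily long simple paths, for example S4 or S5. Admissibility in $\mathbf L$ is undecidable for rules with parameters and finitely many side conditions of the form ``the parameter $\pi$ does not occur in the formula substituted for $\xi$.''
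\end{prop}

\begin{proof}
Let $I$ be the set of all agents. Use the rule $\Gamma_0/\neg\rho$, and forbid the parameters in $P\setminus P_\xi$ from occurring in $\xi$. If the machine halts, Lemma \ref{lem:sol} with $\nu_j=\mu_j$ gives a counterexample. Given a counterexample, take a classical model on a frame in the class in which $\sigma\rho$ is satisfied. Let $U$ be the set of $\sigma c$-worlds, vary the parameters, and apply Lemma \ref{lem:halt}.
\end{proof}

This explains why the two decision problems behave so differently under relative truth. For a single formula, domains can be simulated by extra variables, as in Lemma \ref{lem:basic}(i), so validity is decidable whenever it is classically. In a rule, domains also restrict the formulas that may be substituted, and the side conditions above become ordinary premises.

Two questions are left open. The proof of Lemma \ref{lem:halt} uses finiteness, so Theorem \ref{thm:par} does not cover logics without the finite model property. And outside the cases of Corollary \ref{cor:dich}, we have not classified the classes of frames whose simple paths are bounded.

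\appendix

\section{Partitional Models}\label{app:hms}

Halpern and R\^ego \cite[Corollary 3.3 of the arXiv version]{HR08} show that a formula is weakly valid in the unawareness structures of \cite{HMS06} iff it is valid, with $K_i$ read as explicit knowledge, in partitional, propositionally determined awareness structures. Such a structure is a classical model with equivalence relations $R_i$ and sets $\mathcal A_i(\w)\subseteq\P$ that are constant on the cells of $R_i$. In it, $K_i\phi$ is true at $\w$ iff $\P(\phi)\subseteq\mathcal A_i(\w)$ and $\phi$ is true throughout $R_i(\w)$.

These structures have the same validities as our models on equivalence relations. Given one of our models, let $\mathcal A_i(\w)$ be the set of variables defined throughout $R_i(\w)$, and fill in the undefined values. Every formula keeps its truth value where it was defined. Conversely, given a structure, take as worlds the pairs $(\w,Z)$ with $Z\subseteq\P$. At $(\w,Z)$ exactly the variables in $Z$ are defined, with their values at $\w$. Relate $(\w,Z)$ to $(\upsilon,Z')$ for agent $i$ iff $\w R_i\upsilon$ and $Z\cap\mathcal A_i(\w)=Z'\cap\mathcal A_i(\w)$. This is an equivalence relation, and the variables defined throughout the cell are $Z\cap\mathcal A_i(\w)$. By induction, formulas over $Z$ have the same truth values at $(\w,Z)$ and at $\w$.

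\section{Other Proofs and Lemmas}

We include a direct proof of the following classical fact.

\begin{lem}\label{lem:euc}
Admissibility without parameters is decidable in the classical logics KD5, KD45 and S5.
\end{lem}

\begin{proof}
Fix a rule in $x_1,\dots,x_m$. The \emph{type} of a world $\w$ is the triple $(v,C',C)$ consisting of its valuation of these variables, the set of valuations on $R(\w)$, and the set of valuations on $R^2(\w)$. There are finitely many types. Each is defined by a formula and determines the truth of all formulas in these variables. The worlds reachable from $\w$ in one or more moves have the types $(v',C,C)$ with $v'\in C$.

Let $\sigma$ be a counterexample. Let $H$ be the set of types that occur on frames for the logic when $x_j$ is evaluated as $\sigma x_j$. The premises hold at all types in $H$, and the conclusion fails at one. A one-world model shows that $H$ contains a type $(v_0,\{v_0\},\{v_0\})$. Call $C$ \emph{good} if it is the last coordinate of a type in $H$. If $C$ is good, then $(v',C,C)\in H$ for all $v'\in C$. In KD5, $H$ also contains a type $(v,C',C)$ for each nonempty $C'\subseteq C$: add a root that sees exactly the worlds of the cluster whose valuations are in $C'$. In the other two logics $C'=C$ always.

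Define a substitution by the valuation it produces at a world of type $(v,C',C)$. If $C$ is not good, it produces $v_0$. If $C$ is good, it produces some $v''$ with $(v'',C',C)\in H$, taking $v''=v$ when possible. After this substitution every world has a type in $H$, and a world whose type was in $H$ keeps it. So this is a counterexample that uses only $x_1,\dots,x_m$. Up to equivalence there are finitely many such substitutions, and each can be tested.
\end{proof}

\end{document}
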